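# Oscillation is the price of acceleration: The optimal trade-off between ascents and accuracy in convex and bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertial methods converge quickly, but their objective values oscillate, and double-inertial schemes have been proposed to keep the speed while removing the oscillation. We determine how far this is possible for any method. Consider convex functions whose $p$th derivative is $\nu$-Hölder continuous with constant $L$ and that have a minimizer of norm at most $R$, and put $q=p+\nu$. Suppose that a method makes $n$ oracle calls and that the objective rises from one call to the next at most $U\le n$ times. We prove that, in high dimension, the best possible worst-case error is
$$\Theta\left(\frac{LR^q}{n^{q-1}(U+1)^{q/2}}\right).$$
For Lipschitz gradients, the attainable speedup over gradient descent is therefore of the order of the number of ascents. At every order of smoothness, an optimal method must go uphill at a fixed fraction of its steps on some instance. The lower bound covers all adaptive and randomized methods. The upper bound is attained by a deterministic algorithm that also handles composite objectives and converges strongly to the solution of a convex bilevel problem.

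**Keywords:** acceleration; convex bilevel optimization; descent method; inertial algorithm; oracle complexity; oscillation; strong convergence; tensor method

**Mathematics Subject Classification:** 65K10, 68Q25, 90C25, 90C60

## 1. Introduction

A training algorithm is usually judged by two features of its objective curve: how fast the curve falls, and how steadily. Gradient descent is steady but slow, while momentum methods are fast but oscillate. This paper asks whether the oscillation is a defect of the known methods or a necessary part of acceleration.

The question has recently arisen for the convex bilevel problem
$$\min_{x\in S_*}\varphi(x),\tag{1.1}$$
whose feasible set is the solution set of the inner problem
$$S_*=\operatorname{argmin}_{x\in H}F(x),\qquad F=f+g.\tag{1.2}$$
Here $H$ is a real Hilbert space, $\varphi$ is strongly convex, $f$ is smooth and convex, and $g$ is proper, convex, and lower semicontinuous.

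Most solvers for (1.2) are built from the forward–backward operator $T=\operatorname{prox}_{cg}(I-c\nabla f)$. Iterating $T$ never increases $F$ and gives error $O(1/n)$. The extrapolation of Nesterov [1], extended to composite problems in FISTA [2], gives $O(1/n^2)$ but loses monotonicity. Sabach and Shtern [3] combined $T$ with a viscosity step to solve (1.1), and Shehu [4] recently studied strong selection for inertial forward–backward iterations at the critical Tikhonov exponent.

Following the two-step extrapolation of Iyiola and Shehu [5], Suantai and Janngam [6] proposed the double-inertial method DIPGM-VA:
$$\begin{cases}
w_n=x_n-\alpha_ns\nabla\varphi(x_n),\qquad y_n=Tw_n,\\
z_n=(1-\gamma_n)x_n+\gamma_nTy_n,\\
x_{n+1}=z_n+\theta_n(z_n-z_{n-1})+\delta_n(z_{n-1}-z_{n-2}).
\end{cases}\tag{1.3}$$
The coefficient $\theta_n>0$ is meant to accelerate, and $\delta_n<0$ is meant to suppress oscillation. They proved strong convergence and observed a fast, monotone decrease of the inner objective on a classification problem. Their design raises the question of whether speed and steadiness can be controlled separately.

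Earlier work does not settle this question. Monotone FISTA [7] evaluates a trial point and keeps the previous iterate if the trial point is worse. Adaptive restart [8] reacts to an overshoot after it has happened. Neither bounds the number of uphill moves. For gradient descent with prescribed step sizes, acceleration uses occasional long steps [9], and necessary conditions on such schedules are given in [10, 11]. These results concern one family of methods.

Oracle complexity does cover all methods, but it counts only the number of calls. For smoothness of order $q$, the basic descent methods have error $O(n^{-(q-1)})$ [12, 13], whereas the optimal rate is $n^{-(3q-2)/2}$. See [14–17] for lower bounds and [18–20] for optimal higher-order methods. We know of no earlier result that relates the attainable accuracy to the number of uphill moves.

Call an oracle query an *ascent* if its objective value exceeds that of the preceding query. Our contributions are the following.

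(i) We construct an algorithm that has inner error $O(LR^qn^{1-q}(U+1)^{-q/2})$ after $n$ calls and $U$ ascents, and whose outputs converge strongly to the solution of (1.1) (Theorem 3.2).

(ii) We prove a matching lower bound for all adaptive randomized methods (Theorem 3.3). This is the main result.

(iii) Consequently, the optimal exponent splits as $(3q-2)/2=(q-1)+q/2$. The first part can be obtained by descent, and the second is paid for entirely by ascents (Theorem 3.4). In particular, gradient descent and the basic tensor methods have the optimal order among methods that never go uphill.

(iv) No choice of inertial or viscosity coefficients makes the forward–backward iterates of (1.3) both monotone and accelerated (Corollary 4.1). On the other hand, $U$ rejected trial points suffice for a speedup of order $U$ (Proposition 4.3).

The algorithm combines ideas from acceleration with ball-constrained subproblems [21], accelerated level methods [22], and the minimal norm gradient method [23]. The lower bound starts from the maximum of linear functions in [14], with local smoothing [15, 17, 24] and random rotation [25]. Its new ingredient is a family of randomly placed walls that a fast method cannot pass without going uphill.

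Section 2 describes the oracle model and proves two lemmas. Section 3 contains the algorithm and both bounds. Section 4 applies them to first-order methods, and Section 5 concludes.

## 2. Preliminaries

Fix an integer $p\ge1$ and $\nu\in(0,1]$, and let $q=p+\nu$. The case $q=2$ is that of a Lipschitz gradient. We write $B(y,\varrho)$ for a closed ball. Constants $c_q,C_q>0$ depend only on $q$ and may change from line to line.

**Definition 2.1.** A function $f:H\to\mathbb R$ is *$(q,L)$-smooth* if it is $p$ times differentiable and
$$\|D^pf(x)-D^pf(y)\|\le L\|x-y\|^\nu\quad\text{for all }x,y\in H.$$
The class $\mathcal F_q(L,R)$ consists of the convex $(q,L)$-smooth functions that have a minimizer in $B(0,R)$.

**Definition 2.2.** An *$n$-query method* chooses points $y_1,\dots,y_n\in H$ and receives $f(y_k),Df(y_k),\dots,D^pf(y_k)$ after choosing $y_k$. Each query, and the final output, is an arbitrary measurable function of the earlier answers and a random seed. The functions $g$ and $\varphi$ are known to the method, and only calls to $f$ are counted. Query $k\ge2$ is an *ascent* if $F(y_k)>F(y_{k-1})$. Its *size* is $F(y_k)-F(y_{k-1})$.

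**Remark 2.3.** Ascents are counted along the points at which the objective is evaluated. Counting them along a freely reported sequence would say nothing, because any method can report its best point so far.

Let $f$ be convex and $(q,L)$-smooth, and let $P_z$ be its Taylor polynomial of degree $p$ at $z$. With $r=\|x-z\|$, Taylor's formula gives
$$|f(x)-P_z(x)|\le \frac Lq r^q,\qquad \|\nabla f(x)-\nabla P_z(x)\|\le Lr^{q-1}.\tag{2.1}$$
For $p\ge2$, it also gives $\nabla^2P_z(x)\succeq-Lr^{q-2}I$. Hence $P_z+\frac{2L}q\|\cdot-z\|^q$ is convex for every $p$, as observed in [12, 13]. We shall also use the convex minorant
$$\ell_z(x):=f(z)+\langle\nabla f(z),x-z\rangle+g(x)\le F(x).$$

**Definition 2.4.** Let $y\in\operatorname{dom}g$, $\varrho>0$, and $m\in\mathbb N$. Put $z_0=y$ and
$$z_k\in\operatorname{argmin}_{x\in B(y,\varrho)}\Big\{P_{z_{k-1}}(x)+\frac{2L}q\|x-z_{k-1}\|^q+g(x)\Big\},\qquad 1\le k\le m.$$
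These minimizers exist by convexity and weak compactness. The procedure $\mathcal D_m(y,\varrho)$ queries $z_0,\dots,z_m$ and returns a point $z_k$ for which $r_k:=\|z_k-z_{k-1}\|$ is smallest.

The next lemma is a version of the standard estimate for tensor methods.

**Lemma 2.5.** *The values $F(z_0),\dots,F(z_m)$ are nonincreasing. With $\kappa:=6(12q2^q)^{q-1}$, the point $z=\mathcal D_m(y,\varrho)$ satisfies*
$$\ell_z(x)\ge F(z)-\frac{\kappa L\varrho^q}{m^{q-1}}\quad\text{for all }x\in B(y,\varrho).\tag{2.2}$$

*Proof.* Comparing $z_k$ with $z_{k-1}$ in the subproblem and using (2.1), we get
$$F(z_k)\le F(z_{k-1})-\frac Lqr_k^q.\tag{2.3}$$
At $z_k$, the gradient of the smooth part of the subproblem differs from $\nabla f(z_k)$ by at most $3Lr_k^{q-1}$. The optimality condition therefore yields
$$\ell_{z_k}(x)\ge F(z_k)-6L\varrho\, r_k^{q-1}\quad\text{for all }x\in B(y,\varrho).\tag{2.4}$$

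Let $s_j=\min_{k\le j}r_k$ and suppose $2j\le m$. Apply (2.4) at an index attaining $s_j$, with $x=z_{2j}$, and sum (2.3) over $j<k\le2j$. This gives
$$j\,s_{2j}^q\le6q\varrho\, s_j^{q-1}.$$
Since $s_1\le2\varrho$, induction shows that $s_j\le6q2^q\varrho/j$ when $j\le m$ is a power of two. Thus $s_m\le12q2^q\varrho/m$, and (2.2) follows from (2.4). □

The lower bound needs a smooth maximum whose derivative bounds do not depend on the number of arguments. Fix a real function $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$. For a finite set $\mathcal I$, let $(\xi_a)_{a\in\mathcal I}$ be independent with density $\chi^2$, and define
$$M_{\mathcal I}(s)=\mathbb E\max_{a\in\mathcal I}(s_a+\xi_a),\qquad s\in\mathbb R^{\mathcal I}.$$

**Lemma 2.6.** *The function $M_{\mathcal I}$ is convex, infinitely differentiable, and nondecreasing in each argument. Moreover:*

*(i) $\max_as_a\le M_{\mathcal I}(s)\le\max_as_a+1$.*

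*(ii) If $\emptyset\ne\mathcal L\subset\mathcal I$ and $s_a<\max_{a'\in\mathcal L}s_{a'}-1$ for every $a\notin\mathcal L$, then $M_{\mathcal I}$ agrees with $M_{\mathcal L}$ near $s$.*

*(iii) For every $k\ge1$, we have $\|D^kM_{\mathcal I}\|\le C_k$ in the Euclidean norm, with $C_k$ independent of $\mathcal I$.*

*Proof.* Only (iii) needs an argument. Put $\Phi(\xi)=\prod_a\chi(\xi_a)$, and let $h$ be a unit vector. Moving the derivatives onto the density and using $\int\partial_h^k(\Phi^2)=0$, we obtain
$$D^kM_{\mathcal I}(s)[h]^k=(-1)^k\int\Big(\max_a(s_a+\xi_a)-\max_as_a\Big)\,\partial_h^k(\Phi^2)\,d\xi.$$
The bracket lies in $[0,1]$ on the support of $\Phi$. Hence
$$|D^kM_{\mathcal I}(s)[h]^k|\le\sum_{j=0}^k\binom kj\|\partial_h^j\Phi\|_{L^2}\|\partial_h^{k-j}\Phi\|_{L^2}.$$

By Plancherel's theorem, $\|\partial_h^j\Phi\|_{L^2}^2=\mathbb E(\sum_ah_a\omega_a)^{2j}$, where the $\omega_a$ are independent copies of a variable $\omega$ with density $|\hat\chi|^2$. This density is even and has finite moments. In the multinomial expansion, only even powers survive, and each product of moments is at most $\mathbb E\omega^{2j}$ by Hölder's inequality. The expectation is therefore at most $(2j)!\,\mathbb E\omega^{2j}$. Polarization completes the proof. □

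## 3. Main results

We first construct the algorithm and then prove that its trade-off is optimal. The algorithm is analyzed under the following assumptions.

(A1) The function $f$ is convex and $(q,L)$-smooth, $g$ is proper, convex, and lower semicontinuous, and $S_*\ne\emptyset$. We write $F_*=\min F$.

(A2) The function $\varphi:H\to\mathbb R$ is differentiable and $\sigma$-strongly convex. We write $x^*$ for the solution of (1.1).

(A3) A point $x_{\rm in}\in\operatorname{dom}g$ and a number $R>0$ are given with $\|x_{\rm in}-x^*\|\le R$ and $\varphi(x^*)-\inf\varphi\le\sigma R^2/2$.

For $\varphi=\frac12\|\cdot-x_{\rm in}\|^2$, condition (A3) says only that $\operatorname{dist}(x_{\rm in},S_*)\le R$.

---

**Algorithm 1** Bilevel method with few ascents

**Initialization:** Choose $m\in\mathbb N$ and set $x^0=\mathcal D_m(x_{\rm in},R)$. For $j\ge0$, put
$$\varepsilon_j=\frac{2\kappa LR^q}{m^{q-1}2^{j(3q-2)/2}}.$$

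For $j=1,2,\dots$, carry out phase $j$:

**Step 1.** Set $K=2^j$, $\tau=1/K$, $\rho=R/\sqrt K$, $a_0=x^{j-1}$, $i=0$, and
$$Q=\{u:\ell_{a_0}(u)\le F(a_0)\}.$$
Define the levels $t_k=F(a_0)+3\varepsilon_j-k\tau\varepsilon_j/2$ for $k\ge0$.

**Step 2.** Compute
$$v=\operatorname{argmin}_Q\varphi,\qquad y=a_i+\tau(v-a_i),\qquad z=\mathcal D_m(y,\tau\rho).$$
If $F(z)\le t_{i+1}$, set $a_{i+1}=z$ and increase $i$ by one. Otherwise, make a *cut*: replace $Q$ by
$$Q\cap\{u:\ell_z(u)\le t_i-\varepsilon_j\}.$$

**Step 3.** If $Q=\emptyset$ or $K+1$ cuts have been made in this phase, end the phase with output $x^j=a_{i-2K}$. Otherwise, return to Step 2.

---

**Remark 3.1.** The set $Q$ is closed, convex, and contained in $\operatorname{dom}g$, so Step 2 is well defined. By Lemma 2.5, only the extrapolated points $y$ can be ascents. Thus at most one query in every $m+1$ goes uphill. The output is taken $2K$ accepted points before the end of the phase because the last cuts may remove $x^*$.

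**Theorem 3.2.** *Assume (A1)–(A3), and put $B_q=2^{1+3q/2}+8$. Every phase of Algorithm 1 terminates with a well-defined output, and the following hold.*

*(i) For every $J\ge0$, computing $x^J$ takes at most $2B_q2^J(m+1)$ queries, of which at most $2B_q(2^J-1)$ are ascents.*

*(ii) For every $J\ge0$, we have $F(x^J)-F_*\le2\varepsilon_J$.*

*(iii) The sequence $\{x^j\}$ converges strongly to $x^*$.*

*Proof.* Inequality (2.2) with $x=x^*$ gives $F(x^0)-F_*\le\varepsilon_0/2$. Consider phase $j$, write $\varepsilon=\varepsilon_j$, and assume inductively that
$$F(a_0)-F_*\le2\varepsilon_{j-1}=2^{3q/2}\varepsilon.$$
Throughout the phase, $F_*\le F(a_i)\le t_i$.

**Step 1: Each cut removes a ball around $v$.** Suppose that a cut is made at index $i$, so that $F(z)>t_i-\tau\varepsilon/2$. Let $\|u-v\|\le\rho$. The point $w=(1-\tau)a_i+\tau u$ lies in $B(y,\tau\rho)$. Since $\kappa L(\tau\rho)^q/m^{q-1}=\tau\varepsilon/2$, Lemma 2.5 and convexity give
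$$t_i-\tau\varepsilon<\ell_z(w)\le(1-\tau)t_i+\tau\ell_z(u).$$
Hence $\ell_z(u)>t_i-\varepsilon$, and $u$ is removed.

If the new set $Q$ is nonempty, its minimizer $v^+$ therefore satisfies $\|v^+-v\|>\rho$. Because $v$ minimizes $\varphi$ over a convex set containing $v^+$, we get
$$\varphi(v^+)\ge\varphi(v)+\frac\sigma2\rho^2.\tag{3.1}$$

**Step 2: Length and accuracy of a phase.** The inequality $t_i\ge F_*$ implies $i\le2K(2^{3q/2}+3)$. The phase thus ends, at some index $I$, after at most $I+K+1\le B_qK$ calls of $\mathcal D_m$. Summing over the phases gives (i).

Call a cut made at index $i$ *valid* if $t_i-\varepsilon\ge F_*$. The initial set $Q$ contains $x^*$, and valid cuts retain it. If every cut were valid, the phase would end after $K+1$ cuts with $x^*\in Q$. Then (3.1) would give
$$\varphi(x^*)-\inf\varphi\ge(K+1)\frac{\sigma\rho^2}2>\frac{\sigma R^2}2,$$
contrary to (A3). Some cut is therefore invalid, and
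$$F_*\le t_I<F_*+\varepsilon.\tag{3.2}$$
Since $t_0\ge F_*+3\varepsilon$, it follows that $I>4K$. The output is well defined, and
$$F(x^j)\le t_{I-2K}=t_I+\varepsilon<F_*+2\varepsilon.$$
This completes the induction and proves (ii).

**Step 3: Strong convergence.** Let $W=\{u:\varphi(u)\le\varphi(x^*)\}$, a bounded closed convex set. For $i\le I-2K$, (3.2) gives $t_i\ge F_*+\varepsilon$. All cuts at these indices are valid, so every point $v$ used in producing $a_1,\dots,a_{I-2K}$ lies in $W$. Consequently,
$$\operatorname{dist}(a_{i+1},W)\le(1-\tau)\operatorname{dist}(a_i,W)+\tau\rho\qquad(i<I-2K).$$
As $I-2K>2K$, we obtain
$$\operatorname{dist}(x^j,W)\le\tfrac12\operatorname{dist}(x^{j-1},W)+2^{-j/2}R.$$

Let $\bar x^j$ be the projection of $x^j$ onto $W$. Then $\|x^j-\bar x^j\|\to0$. By (ii) and weak lower semicontinuity, every weak cluster point of $\{x^j\}$ lies in $S_*\cap W=\{x^*\}$. Hence $\bar x^j\rightharpoonup x^*$. Finally, strong convexity and $\varphi(\bar x^j)\le\varphi(x^*)$ give
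$$\frac\sigma2\|\bar x^j-x^*\|^2\le-\langle\nabla\varphi(x^*),\bar x^j-x^*\rangle\to0.$$
This proves (iii). □

We now turn to the main result. It holds already for $g=0$, whatever the outer function $\varphi$.

**Theorem 3.3.** *There are a constant $c_q>0$ and an absolute constant $C$ with the following property. Let $1\le U\le n$ be integers, let $\dim H\ge Cn^5$, and let*
$$0<\varepsilon\le c_q\frac{LR^q}{n^{q-1}U^{q/2}}.$$
*For every $n$-query method, there is an infinitely differentiable $f\in\mathcal F_q(L,R)$ such that, with probability at least $3/4$, at least one of the following occurs:*

*(a) $f(y_k)-\min f\ge\varepsilon$ for every $k\le n$;*

*(b) at least $U$ queries are ascents of size greater than $\varepsilon/(800n)$.*

*Moreover, all minimizers of $f$ lie in $B(0,R)$, and $\|\nabla f\|\le1200\,\varepsilon\sqrt U/R$ everywhere.*

The function will be a smoothed maximum of *floors* and *walls*. The method must discover the floors in order, and it can discover a floor only when its current value is close to the level of that floor. Along each floor stands a wall at a random position. The method can approach the wall in many short steps, run into it, or first climb higher and locate it from above. The last two choices each cost an ascent.

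*Proof.* We work with a normalized function and rescale at the end.

**Step 1: A random objective.** Put
$$N=4U+1,\qquad\lambda=\frac1{4N},\qquad\beta=\frac1{2400n},\qquad b=\sqrt{2N+1}.$$
Note that $\lambda\ge1/(20U)\ge120\beta$ and $b^2\le11U$.

Let $\gamma_1,\dots,\gamma_N$ be independent and uniform on $[\lambda,2\lambda]$. Define $\mu_1=0$ and $\mu_{i+1}=\mu_i-\gamma_i$, so that $\mu_{N+1}\ge-1/2$. Independently, choose a uniformly random orthonormal family
$$e_1,e_1',e_2,e_2',\dots,e_N,e_N',e_{N+1}\tag{3.3}$$
in a fixed subspace of dimension $d=\lceil Cn^5\rceil$. Write $u_i(x)=b\langle e_i,x\rangle$ and $u_i'(x)=b\langle e_i',x\rangle$. The *pieces* are
$$\begin{aligned}
A_0(x)&=\sqrt{1+\|x\|^2}-3,\\
A_i(x)&=\mu_i-u_i(x)&&(1\le i\le N+1),\\
W_i(x)&=\mu_i-41\gamma_i+40u_i(x)-41u_i'(x)&&(1\le i\le N).
\end{aligned}$$
The $A_i$ with $i\ge1$ are the floors, and the $W_i$ are the walls. For a nonempty list $\mathcal L$ of pieces, define
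$$h_{\mathcal L}=\max_{P\in\mathcal L}P,\qquad f_{\mathcal L}(x)=\beta\,M_{\mathcal L}\big((P(x)/\beta)_{P\in\mathcal L}\big).$$
Then $h_{\mathcal L}\le f_{\mathcal L}\le h_{\mathcal L}+\beta$. Let $f_0$ be the function obtained from the list of all pieces. It is convex and infinitely differentiable, and $\|\nabla f_0\|\le58b$.

The unit vector $\bar x=b^{-1}(\sum e_i+\sum e_i')$ satisfies $u_i(\bar x)=u_i'(\bar x)=1$, so every piece is at most $-1$ there. Hence
$$\min f_0\le-1+\beta.\tag{3.4}$$
Since $f_0\ge A_0$, minimizers exist and have norm at most $2$.

Consider the map from $x$ to the vector of all pieces. By orthonormality, its first derivative has norm at most $59b$. Its higher derivatives come only from $A_0$ and are bounded independently of the dimension. Lemma 2.6(iii) and the chain rule give $\|D^kf_0\|\le C_k\beta(b/\beta)^k$ for $k\ge1$. Using $k=p$ and $k=p+1$, we obtain
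$$\begin{aligned}
\|D^pf_0(x)-D^pf_0(y)\|&\le C_q\beta(b/\beta)^p\min\{1,(b/\beta)\|x-y\|\}\\
&\le C_qn^{q-1}U^{q/2}\|x-y\|^\nu.
\end{aligned}\tag{3.5}$$

**Step 2: Revealing the pieces in order.** We run the method against an auxiliary oracle that maintains a list $\mathcal L$, initially $\{A_0,A_1\}$. The run is in *stage $i$*, where $i\le N$, while $A_i$ is the last listed floor. At a query $y$ in stage $i$, the oracle applies two rules in order.

(R1) If $W_i$ is not listed, add it when $h_{\mathcal L}(y)\ge1$ or when
$$\mu_i-41\gamma_i+40u_i(y)\ge h_{\mathcal L}(y)-82\beta.\tag{3.6}$$

(R2) If the resulting list satisfies $h_{\mathcal L}(y)\le\mu_{i+1}+2\beta$, add $A_{i+1}$. This query *completes* stage $i$.

The oracle then answers according to $f_{\mathcal L}$ for the updated list.

If $h_{\mathcal L}(y)\le\mu_{i+1}+2\beta$, then $A_i(y)\le h_{\mathcal L}(y)$ gives $u_i(y)\ge\gamma_i-2\beta$, and (3.6) follows. Thus $W_i$ is always listed before $A_{i+1}$. After stage $N$, the list is complete and the oracle answers according to $f_0$.

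Call a vector in (3.3) *revealed* once it occurs in a listed piece. The vectors are revealed in the order (3.3), and each decision depends only on the seed, the numbers $\gamma_i$, and the vectors already revealed. Conditionally on these data, an unrevealed vector is uniform on the unit sphere of a subspace of dimension at least $d-2N$.

Let $E$ be the event that
$$81b\,|\langle e,y_k\rangle|\le\frac\beta8\|y_k\|$$
for every $k$ and every vector $e$ that was unrevealed when $y_k$ was chosen. Chebyshev's inequality and a union bound give
$$\mathbb P(E^c)\le\frac{n(2N+1)(648b/\beta)^2}{d-2N}\le\frac1{20}\tag{3.7}$$
for a sufficiently large absolute constant $C$.

We claim that, on $E$, all answers agree with those of $f_0$. Consider a query $y$ in stage $i$, and let $h$ be the value of $h_{\mathcal L}(y)$ after (R1). Since $\|y\|\le A_0(y)+3\le h+3$, the vectors that were unrevealed when $y$ was chosen contribute at most $\frac\beta2\max\{1,h\}$ in absolute value to any piece at $y$. There are three cases.

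- **$h\ge1$.** The wall $W_i$ is listed, and every unlisted piece is at most $\beta h/2<h-\beta$.
- **$h<1$ and (R2) does not apply.** Every piece of index greater than $i$ is at most $\mu_{i+1}+\beta/2<h-\beta$. If $W_i$ is unlisted, then (3.6) fails, so $W_i(y)<h-\beta$ as well.
- **(R2) applies.** The new maximum is at least $A_{i+1}(y)\ge\mu_{i+1}-\beta/2$. Every piece that remains unlisted is at most $\mu_{i+1}-\lambda+\beta/2$, which is smaller by more than $\beta$.

In each case, Lemma 2.6(ii) proves the claim. On $E$, the auxiliary run is therefore the actual run on $f_0$. The same cases show that, on $E$,
$$f_0(y)\le\mu_{i+1}+3\beta\quad\text{if $y$ completes stage $i$},\tag{3.8}$$
and that
$$f_0(y_k)\ge-\tfrac12\ \text{ for all $k\le n$}\quad\text{if stage $N$ is not completed}.\tag{3.9}$$

**Step 3: A short stage usually contains an ascent.** Put $m=\lceil n/U\rceil$. Call a stage $i\in\{2,\dots,N\}$ *quiet* if it is completed, has at most $m$ queries, and contains no ascent of size greater than $\beta$. We prove that
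$$\mathbb P\big(E\cap\{\text{stage $i$ is quiet}\}\big)\le\frac1{10}.\tag{3.10}$$

Fix the seed, the vectors (3.3), and all $\gamma_j$ with $j\ne i$. The run up to the beginning of stage $i$ does not depend on $\gamma_i$, and we may assume that this stage is reached. Let $\mu_i+V_0$ be the value returned at the query that completed stage $i-1$.

Continue the run with the list frozen as it stands at the beginning of stage $i$. Denote the resulting queries by $\tilde y_1,\tilde y_2,\dots$, and put
$$s_k=u_i(\tilde y_k),\qquad H_k=h_{\mathcal L}(\tilde y_k)-\mu_i,\qquad V_k=f_{\mathcal L}(\tilde y_k)-\mu_i.$$
None of these quantities depends on $\gamma_i$, and
$$-s_k\le H_k\le V_k\le H_k+\beta.\tag{3.11}$$

Take a value of $\gamma_i$ for which $E$ holds and the stage is quiet. If there is none, the conditional probability is zero. Suppose that $W_i$ is added at the $k$th query of the stage. Then $k\le m$, the first $k$ queries of the stage are $\tilde y_1,\dots,\tilde y_k$, and the first $k-1$ answers are those of the frozen run. By (3.8) and quietness,
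$$V_0\le3\beta,\qquad V_j\le V_{j-1}+\beta\quad(1\le j<k),$$
and
$$\max\{H_k,\ W_i(\tilde y_k)-\mu_i\}\le V_{k-1}+\beta\le(m+3)\beta<1.\tag{3.12}$$
In particular, $V_k\le V_{k-1}+2\beta$.

Since $\mu_i+H_k<1$, the wall was added because of (3.6). For the same reason $\|\tilde y_k\|<4$, so $41|u_i'(\tilde y_k)|\le\beta$ on $E$. Combining (3.6), (3.11), and (3.12), we find
$$41\gamma_i\in I_k:=\big[\,40s_k-V_{k-1}-2\beta,\ \ 40s_k-V_k+83\beta\,\big].\tag{3.13}$$
The intervals $I_k$ do not depend on $\gamma_i$.

Let $k_*$ be the largest index $k$ that arises in this way as $\gamma_i$ varies. For $j\le k_*$, we have $V_j\le V_{j-1}+2\beta$, so $I_j$ has positive length $V_{j-1}-V_j+85\beta$. These lengths telescope:
$$\sum_{j=1}^{k_*}|I_j|\le V_0-V_{k_*}+85m\beta.$$
By (3.12), (3.13), and $\gamma_i\le2\lambda$, we have $40s_{k_*}\le82\lambda+(m+4)\beta$. Since $-V_{k_*}\le s_{k_*}$, it follows that
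$$\sum_{j=1}^{k_*}|I_j|\le\frac{41\lambda}{20}+89m\beta.$$

The variable $41\gamma_i$ is uniform on an interval of length $41\lambda$, and $m\beta/\lambda\le1/60$. The conditional probability is therefore at most
$$\frac1{20}+\frac{89}{41\cdot60}<\frac1{10}.$$
This proves (3.10).

**Step 4: Counting and rescaling.** Suppose that stage $N$ is completed with fewer than $U$ ascents of size greater than $\beta$. Among the $4U$ stages $2,\dots,N$, fewer than $U$ have more than $m$ queries, and fewer than $U$ contain such an ascent. More than $2U$ stages are then quiet. By (3.10) and Markov's inequality, the probability that this happens together with $E$ is at most $1/5$.

Combining this with (3.4), (3.7), and (3.9), we obtain the following alternative with probability at least $3/4$. Either the run on $f_0$ has at least $U$ ascents of size greater than $\beta$, or every query has error at least $1/2-\beta\ge1/3$. By Fubini's theorem, some fixed choice of the vectors and of the $\gamma_i$ gives this alternative with probability at least $3/4$ over the seed alone.

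Finally, set $f(x)=3\varepsilon f_0(2x/R)$, and apply the preceding argument to the correspondingly rescaled method. All minimizers of $f$ lie in $B(0,R)$. By (3.5), $f$ is $(q,L)$-smooth when $c_q$ is small enough. The error bound becomes $\varepsilon$, and the ascent threshold becomes $3\varepsilon\beta=\varepsilon/(800n)$. Also, $\|\nabla f\|\le348\varepsilon b/R\le1200\varepsilon\sqrt U/R$. □

To combine the two theorems, take $g=0$ and define
$$\mathcal E_q(n,U)=\inf\ \sup_{f\in\mathcal F_q(L,R)}\mathbb E\,[f(\hat x)-\min f].$$
Here $\hat x$ is the output, and the infimum is over the $n$-query methods whose expected number of ascents is at most $U$ on every $f\in\mathcal F_q(L,R)$.

**Theorem 3.4.** *Let $n\ge1$ and $0\le U\le n$ be integers, and let $\dim H\ge Cn^5$ for a sufficiently large absolute constant $C$. Then*
$$c_q\frac{LR^q}{n^{q-1}(U+1)^{q/2}}\le\mathcal E_q(n,U)\le C_q\frac{LR^q}{n^{q-1}(U+1)^{q/2}}.$$
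*The upper bound is attained by a deterministic method.*

*Proof.* For the lower bound, extend the method to $n'=2n+2$ queries by repeatedly querying its output. This adds at most one ascent. By Markov's inequality, the probability of at least $U'=2U+2$ ascents is at most $1/2$. Theorem 3.3, applied with $n'$ and $U'$, then gives alternative (a) with probability at least $1/4$.

For the upper bound, run Algorithm 1 with $x_{\rm in}=0$ and $\varphi=\frac12\|\cdot\|^2$. Suppose first that $n\ge4B_q$. Let $J\ge0$ be the largest integer with
$$2B_q(2^J-1)\le U\qquad\text{and}\qquad 4B_q2^J\le n,$$
and take $m=\lfloor n/(2B_q2^J)\rfloor-1$. Both budgets are respected by Theorem 3.2(i). Moreover, $2^J\ge(U+1)/(16B_q)$ and $m2^J\ge n/(8B_q)$. Theorem 3.2(ii) bounds the error by
$$\frac{4\kappa LR^q}{(m2^J)^{q-1}2^{Jq/2}},$$
which has the required order.

If $n<4B_q$, query only the origin and output the point $z_1$ of Definition 2.4 with $\varrho=R$. Its error is at most $\kappa LR^q$. □

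**Remark 3.5.** Suppose that a method has expected error at most $A\,LR^qn^{-(3q-2)/2}$ on $\mathcal F_q(L,R)$. By Theorem 3.4, its worst-case expected number of ascents is at least $c_qA^{-2/q}n-2$. This applies equally to methods with line searches, restarts, or unlimited memory, provided that all their evaluations are counted.

## 4. Application: Inertial methods and rejected steps

In this section $q=2$, so that Theorem 3.4 reads
$$\mathcal E_2(n,U)=\Theta\left(\frac{LR^2}{n(U+1)}\right).$$

### 4.1. Oscillation of the forward–backward iterates

Inertial methods usually record the objective after the forward–backward step. One might hope that this step removes the ascents seen at the extrapolated points. The bound on their size in Theorem 3.3 rules this out.

Take $g=0$ and fix $r\ge1$. Consider any method whose $k$th iteration chooses a point $w_k^0$ from the earlier answers by an arbitrary rule, and then performs $r$ gradient steps
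$$w_k^{s+1}=w_k^s-c_k^s\nabla f(w_k^s),\qquad 0<c_k^s\le2/L,\quad0\le s<r.$$
These are its only oracle calls. Let $\zeta_k$ be any point in the convex hull of $w_k^0,\dots,w_k^r$.

**Corollary 4.1.** *There is an absolute constant $c>0$ with the following property. Let $1\le U\le K$ be integers, and let $\dim H\ge C(rK)^5$. For every method of the above form, there is $f\in\mathcal F_2(L,R)$ such that, with probability at least $3/4$, either*
$$\min_{k\le K}f(\zeta_k)-\min f\ge\frac{cLR^2}{r^2KU},$$
*or $f(\zeta_k)>f(\zeta_{k-1})$ for at least $U$ indices $k\le K$.*

*Proof.* Apply Theorem 3.3 with $n=rK$ and $\varepsilon=2cLR^2/(r^2KU)$, and put $G=1200\varepsilon\sqrt U/R$. The points of one iteration form a set of diameter at most $2rG/L$. On its convex hull, $f$ therefore varies by at most
$$\Delta=\frac{2rG^2}{L}=4\cdot1200^2c\,\frac\varepsilon n.$$
For small $c$, we have $\Delta\le\varepsilon/(1600n)$.

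In alternative (a), every $\zeta_k$ has error at least $\varepsilon-\Delta\ge\varepsilon/2$. In alternative (b), each ascent occurs at the first query of an iteration, because the gradient steps do not increase $f$. At least $U$ of these ascents have size greater than $2\Delta$, and each of them gives $f(\zeta_k)>f(\zeta_{k-1})$. □

FISTA has this form with $r=1$. The scheme (1.3) has it with $r=2$, and $\zeta_n$ may be $w_n$, $y_n$, or $Ty_n$. Thus no rule for $\alpha_n,\gamma_n,\theta_n,\delta_n$ makes one of these sequences monotone on all of $\mathcal F_2(L,R)$ while giving it a worst-case error $o(1/n)$. Further inertial terms do not help. This is a worst-case statement, and it is compatible with the monotone curve observed on the particular instance in [6].

**Remark 4.2.** For the inner problem alone, the optimal trade-off for $q=2$ has a simple realization that resembles the repeated forward–backward step in (1.3). With step size $1/L$, summing the basic inequality of [2] over $m$ steps gives
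$$F(T^mx)\le F(u)+\frac L{2m}\big(\|x-u\|^2-\|T^mx-u\|^2\big)\quad\text{for all }u\in H.$$
The proof in [2] therefore applies to FISTA with $T^m$ in place of $T$ and $L/m$ in place of $L$. After $K$ blocks, this method has made $mK$ queries and at most $K-1$ ascents. Its error is at most $2LR^2/(m(K+1)^2)$.

### 4.2. Acceleration from a few rejected trial points

After an ascent, the preceding methods may stay above their best value for many steps. A stricter measure counts every query whose value exceeds the smallest earlier value. Each ascent is such a query, so the lower bound remains valid. For $q=2$ and $g=0$, the upper bound also survives. The method below uses accepted and rejected steps in the spirit of Wolfe [26].

---

**Algorithm 2** Descent with few rejections

**Initialization:** Choose $m\in\mathbb N$. Obtain $x$ from the origin by $m$ gradient steps of size $1/L$.

For $j=1,\dots,J$, set $K=2^j$, $N=mK$, $\varepsilon=2LR^2/(NK)$, and $v=0$. Repeat the following until $K+1$ points have been rejected in this phase.

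**Case 1.** If $\|\nabla f(x)\|^2\ge L\varepsilon/N$, replace $x$ by $x-\nabla f(x)/L$ and query it.

**Case 2.** Otherwise, query $y=x+(v-x)/N$. If $f(y)\le f(x)-\varepsilon/(2N)$, replace $x$ by $y$. If not, reject $y$ and set
$$v\leftarrow v-\frac R{\sqrt K}\frac{\nabla f(y)}{\|\nabla f(y)\|}.$$

At the end of each phase, replace $x$ by the best point queried so far. If a zero gradient is found, stop and return that point.

---

**Proposition 4.3.** *Let $f\in\mathcal F_2(L,R)$. Algorithm 2 makes at most $53m2^J$ queries, of which at most $3\cdot2^J$ exceed the smallest earlier value. Its final point has error at most $6LR^2/(m4^J)$.*

*Proof.* We show that each phase ends with error at most $3\varepsilon$. Otherwise, $f(x)-\min f>3\varepsilon$ throughout the phase. Let $x^*\in B(0,R)$ be a minimizer, let $y$ be a rejected point, and put $d=\nabla f(y)$. The standard inequality for convex functions with a Lipschitz gradient gives
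$$\langle d,y-x\rangle\ge f(y)-f(x)+\frac{\|d-\nabla f(x)\|^2}{2L}\ge\frac{\|d\|^2}{4L}-\frac\varepsilon N.$$
Also, $\langle d,y-x^*\rangle\ge f(y)-\min f\ge2\varepsilon$. Since $v-y=(N-1)(y-x)$ and $N\ge2$, we obtain
$$\langle d,v-x^*\rangle\ge\varepsilon+\frac{N\|d\|^2}{8L}\ge\sqrt{\frac{\varepsilon N}{2L}}\,\|d\|=\frac R{\sqrt K}\|d\|.$$
Each rejection therefore decreases $\|v-x^*\|^2$ by at least $R^2/K$. This cannot happen $K+1$ times.

The initialization has error at most $LR^2/(2m)$, and $\varepsilon$ is divided by four between phases. Hence every phase starts with error at most $12\varepsilon$. Each replacement of $x$ in Case 1 or Case 2 lowers $f$ by at least $\varepsilon/(2N)$, so there are at most $24N$ of them. Each gives a new best value, since a rejected point improves on the current $x$ by less than $\varepsilon/(2N)$. Summing over the phases proves both counts. □

## 5. Conclusions

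We determined, up to constants depending only on the order of smoothness, the best worst-case accuracy that can be reached with $n$ oracle calls and $U$ ascents. Acceleration and oscillation cannot be separated: every improvement in order over the basic descent rate requires a corresponding number of uphill moves. Strong convergence to the bilevel solution can be obtained without changing this trade-off.

The results concern oracle complexity in high dimension. Algorithm 1 uses the constants $L$ and $R$, and we have not analyzed the cost of its subproblems. It would be useful to find the trade-off in fixed dimension and for structured classes such as LASSO problems, and to decide whether Proposition 4.3 extends to $q>2$.
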